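# Number of Admissible Sensors for Noise and Disturbance Compensation in Large Random Plants

Claude

*Autonomous unpublished manuscript*

**Abstract:** Furtat's algorithm compensates a disturbance and the noises of all state sensors but one, provided that this sensor is admissible. We count the admissible sensors of a plant of large order $n$ with a Gaussian input vector and state matrix $W-aI$, where $W$ has independent centred subexponential entries of variance $1/n$. For fixed $a>1$ their fraction converges to an explicit Fredholm determinant. The first admissible sensor appears at the stability margin $a-1\sim\pi^4/(1152\ln^2n)$, with a Poisson count and Gumbel fluctuations at the threshold. The proof rests on an exact formula for the probability that the real Gaussian power series has no zeros in a centred disc, and on its asymptotics up to a factor $1+o(1)$.

## 1. INTRODUCTION

Disturbance compensation requires an estimate of the disturbance, and measurement noise corrupts this estimate. For stable linear plants with all state coordinates measured in noise, Furtat (2016) proposed an algorithm whose accuracy depends on only one noise component. The designer selects this component, and is advised to take the least noisy sensor. The approach was extended to sector nonlinearities and delays in (Furtat and Fridman, 2021). In both papers feasibility is a hypothesis, to be tested for the given plant by eigenvalues or matrix inequalities.

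We ask how much choice the designer really has. How many of the $n$ sensors of a typical large stable plant can be selected, and is there always one? As a typical plant we take the random model of May (1972). The question then becomes one about zeros of random analytic functions.

Gaussian power series describe the outlying eigenvalues of certain low-rank perturbations of random matrices (Tao, 2013; Bordenave and Capitaine, 2016). Those limit theorems concern one perturbation, at a fixed distance from the bulk spectrum. Our question involves $n$ transfer functions at once, events of probability about $1/n$, and a vanishing distance.

It also requires the probability that a Gaussian power series has no zeros in a disc of radius $r$. For *complex* coefficients this probability is $\prod_{k\ge1}(1-r^{2k})$ (Peres and Virág, 2005). A plant has *real* coefficients. In that case the correlation functions are Pfaffians (Forrester, 2010; Matsumoto and Shirai, 2013), and gap asymptotics are known for the real zeros alone (Poplavskyi and Schehr, 2018; FitzGerald et al., 2022). To our knowledge, the asymptotics for the absence of both real and nonreal zeros have not been found.

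In this paper that probability is expressed through the Dirichlet and Neumann harmonic oscillators, and its asymptotics are obtained with the constant factor. This gives the limit laws for the number of admissible sensors.

Section 2 states the problem. Section 3 reduces admissibility to a minimum-phase condition. Section 4 contains the two theorems, Section 5 gives examples, and Section 6 concludes. The proofs are in Appendices A–C.

## 2. PROBLEM FORMULATION

Consider the plant

$$\dot x=Ax+B(u+f),\qquad z=x+\xi,\qquad f=c_{01}^Tx+c_{02}u+c_{03}\varphi(t).\tag{1}$$

Here $x\in\mathbb R^n$, $u\in\mathbb R$, $B=[b_1,\dots,b_n]^T$, and $z$ is measured. The disturbance $\varphi$, the noise $\xi$ and their derivatives are bounded. The unknown parameters $(c_{01},c_{02},c_{03})$ lie in a compact set $\Xi$ on which $c_{02}>-1$.

Let $E_i$ be the $i$th coordinate vector, and let $\tilde I$ be the identity matrix without its $i$th row. For $b_i\ne0$, the algorithm of (Furtat, 2016) based on the $i$th sensor is

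$$\begin{gathered}
\hat\xi=\tilde Iz-\tilde IA\int_0^t\hat x\,ds+\gamma,\qquad \hat x=z-\tilde I^T\hat\xi,\\
u=-\frac1{\mu b_i}\Big[\hat x_i-E_i^TA\int_0^t\hat x\,ds-\theta\Big],
\end{gathered}\tag{2}$$

where $\gamma,\theta$ are constants and $\mu>0$ is a design parameter.

We call the $i$th sensor **admissible** if $A$ is Hurwitz, $b_i\ne0$, and for every $\Xi$ there are $C,\mu_0>0$ such that (1), (2) satisfy

$$\limsup_{t\to\infty}|x(t)|\le C\big(\mu\sup|\varphi|+\sup|\xi_i|\big)\tag{3}$$

for all $\mu<\mu_0$, all parameters in $\Xi$, all signals $\varphi,\xi$ and all initial conditions.

The plant is drawn at random as follows.

**Assumption.** $A=W-aI$. The entries of $W$ are real and independent, with mean $0$, variance $1/n$, and $\mathbb E|\sqrt n\,W_{jk}|^q\le(Kq)^q$ for all $q\ge1$ and a fixed $K$. The vector $B$ is standard Gaussian and independent of $W$.

The limiting stability boundary of this model is $a=1$, so $a-1$ is the stability margin. The problem is to find the law of the number $Z_n$ of admissible sensors as $n\to\infty$.

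## 3. ADMISSIBILITY CRITERION

Put $N_i(s)=E_i^T\operatorname{adj}(sI-A)B$.

**Proposition.** Let $A$ be Hurwitz and $b_i\ne0$.

(a) If $N_i$ is a Hurwitz polynomial, then the $i$th sensor is admissible.

(b) Otherwise there is $\delta_0>0$ with the following property. Let $f=\varphi$, and take any deterministic causal controller $z\mapsto u$ for which the closed loop is well posed. Then $\limsup|x(t)|\ge\delta_0$ for some initial state, some $\varphi$ with $|\varphi|,|\dot\varphi|\le1$, and some noise with $\xi,\dot\xi$ bounded and $\xi_i\equiv0$.

The proof is in Appendix A. By part (b), no other control law can achieve arbitrary accuracy from an inadmissible sensor while the remaining noises are arbitrary.

Minimum-phase conditions of this kind are classical for unknown-input and disturbance observers (Hautus, 1983; Shim and Jo, 2009). The Proposition serves only to identify the event that we count.

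## 4. NUMBER OF ADMISSIBLE SENSORS

For $a>1$ write

$$a=\cosh h,\qquad r=e^{-h},\qquad h>0.$$

Let $g(w)=\sum_{k\ge0}g_kw^k$, where the $g_k$ are independent standard real Gaussian variables, and define

$$p(h)=\mathbb P\{g(w)\ne0\text{ for all complex }w\text{ with }|w|\le r\}.$$

Let $G$ be the standard normal density. Introduce the operators $P_\pm$ on $L^2(0,\infty)$ with kernels

$$P_\pm(x,y)=e^{h/2}e^{-(a-1)(x^2+y^2)/2}\,[G(x-y)\pm G(x+y)].\tag{4}$$

By Mehler's formula, $P_+$ has the eigenvalues $1,r^2,r^4,\dots$ and $P_-$ has the eigenvalues $r,r^3,\dots$. Their eigenfunctions are the even and the odd Hermite functions, with a common rescaling of the argument. Thus $P_+$ and $P_-$ are the oscillator semigroups with the Neumann and the Dirichlet condition at zero.

**Theorem 1.** For every $h>0$,

$$p(h)=\det(I-P_-P_+),\tag{5}$$

$$\prod_{k\ge0}(1-r^{4k+1})\le p(h)\le\prod_{k\ge0}(1-r^{4k+2}).\tag{6}$$

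As $h\to0$,

$$p(h)=(C_*+o(1))\exp\Big(-\frac{\pi^2}{24h}\Big),\tag{7}$$

where

$$C_*=\sqrt2\exp\Big(-\sum_{\ell\ge1}\frac{\kappa_\ell}{\ell}\Big)\approx1.108,\qquad
\kappa_\ell=\frac14-\frac1{2\pi}\sum_{\substack{0<k<2\ell\\k\text{ odd}}}\frac1{\sqrt{k(2\ell-k)}}.\tag{8}$$

**Theorem 2.** Let the Assumption hold with $a=\cosh h_n$, where $h_n>0$ is a bounded sequence.

(a) If $np(h_n)\to\infty$, then $Z_n/(np(h_n))\to1$ in probability. In particular, $Z_n/n\to p(h)$ for fixed $a=\cosh h>1$.

(b) If $np(h_n)\to\lambda\in[0,\infty)$, then $Z_n$ converges in law to a Poisson variable with mean $\lambda$.

The theorems are proved in Appendices B and C.

Increasing $a$ shifts all poles and zeros to the left. Hence there is a random critical value $a_n^*$ such that an admissible sensor exists exactly when $a>a_n^*$.

**Corollary.** Let the Assumption hold and put $L_n=\ln(C_*n)$. For every real $y$,

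$$\mathbb P\Big\{a_n^*\ge1+\frac{\pi^4}{1152\,L_n^2}\Big(1+\frac{2y}{L_n}\Big)\Big\}\to\exp(-e^y).\tag{9}$$

Indeed, for the value of $a$ in (9) we have $\pi^2/(24h_n)=L_n-y+o(1)$. Then $np(h_n)\to e^y$ by (7), and the event in (9) is $\{Z_n=0\}$.

**Remark 1.** Fix $a>1$ and rank the sensors by noise level, independently of the plant. By (C.3) below, any fixed number of sensors are asymptotically independent. So the least noisy sensor is inadmissible with limiting probability $1-p(h)$. The rank of the best admissible sensor converges in law to a geometric variable with mean $1/p(h)$.

**Remark 2.** The smallest root modulus of $\sum_{k\le N}g_kw^k$ converges to that of $g$ (Butez, 2018). Therefore (5) also gives its limit law, which Butez made explicit for complex Gaussian coefficients.

## 5. EXAMPLE

The example of (Furtat, 2016) has

$$A=\begin{bmatrix}-3&1&0\\-3&0&1\\-1&0&0\end{bmatrix},\qquad B=\begin{bmatrix}1\\1\\3\end{bmatrix}.$$

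Here $N_1=s^2+s+3$, $N_2=s^2+3s+8$ and $N_3=3s^2+8s+8$, so all sensors are admissible. For $B=[4,-1,1]^T$ the polynomials become $4s^2-s+1$, $-(s^2+14s+1)$ and $s^2-s+4$. Only the second sensor can then be used.

For large random plants, (5) gives an admissible fraction of about $0.82$ at $a=2$ and about $0.62$ at $a=1.25$. At $a=1.001$, (6) shows that the fraction is below $1.5\cdot10^{-4}$.

As a check, expanding (5) with the matrix elements (B.3) gives

$$p=1-\frac{2r}{\pi}-\frac{4r^3}{3\pi}+O(r^5).$$

This agrees with inclusion–exclusion based on the correlation functions of Matsumoto and Shirai (2013). To this order, real zeros contribute $\frac{2r}\pi+\frac{2r^3}{3\pi}$ to $1-p$, pairs of real zeros contribute $-\frac{2r^3}{3\pi}$, and conjugate pairs contribute $\frac{4r^3}{3\pi}$.

## 6. CONCLUSIONS

For May's model with a Gaussian input vector, the limiting fraction of admissible sensors is the determinant (5), for every entry law allowed by the Assumption. It is positive at every fixed stability margin and decays like $\exp(-\pi^2/(24\sqrt{2(a-1)}))$ as the margin vanishes. Admissible sensors disappear at a margin of order $\ln^{-2}n$.

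The constant in (9) is small, so the threshold law should be read as a statement about very large $n$. We have not treated non-Gaussian input vectors or the dependence on $n$ of the constant in (3).

## APPENDIX A

**Proof of Proposition, part (a).** Put

$$\zeta=\tilde I^T(\tilde Iz-\hat\xi)+E_i\Big(E_i^TA\int_0^t\hat x\,ds+\theta\Big).$$

Then $\hat x=\zeta+E_i(z_i-\zeta_i)$, and (2) becomes

$$\dot\zeta=A\zeta+AE_i(z_i-\zeta_i),\qquad u=-\frac{z_i-\zeta_i}{\mu b_i}.$$

Let $d$, $\tilde d$, $d_c$ be the characteristic polynomials of $A$, $\tilde IA\tilde I^T$, $A+Bc_{01}^T$. The controller has the characteristic polynomial $s\tilde d$, and its transfer function from $z_i$ to $u$ is $-d/(\mu b_is\tilde d)$.

The vector $\mathbf N(s)=\operatorname{adj}(sI-A)B$ is unchanged by state feedback. So, with $\nu=\mu/(1+c_{02})$, the closed-loop characteristic polynomial is proportional to

$$\chi=\nu s\tilde d\,d_c+dN_i/b_i.$$

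The polynomial $dN_i/b_i$ is monic, Hurwitz and of degree $2n-1$. By Rouché's theorem, $2n-1$ roots of $\chi$ tend to its roots as $\mu\to0$, uniformly on $\Xi$. Thus $\chi=(\nu s+k)\chi_1$ with monic $\chi_1\to dN_i/b_i$. The coefficient of $s^{2n-1}$ gives $k=1+O(\nu)$.

Hence the closed loop is exponentially stable for small $\mu$. Up to decaying terms,

$$x=\frac1{\nu s+k}\Big[\nu c_{03}\frac{s\tilde d\,\mathbf N}{\chi_1}\varphi-\frac{d\,\mathbf N}{b_i\chi_1}\xi_i\Big].$$

Both fractions in the bracket are proper, and their poles stay in a compact subset of the open left half-plane. Their peak-to-peak gains are therefore uniformly bounded. The gain of the prefactor is $1/k$. This proves (3).

**Part (b).** Let $N_i(s_0)=0$ with $\operatorname{Re}s_0\ge0$. Choose $\omega\in\mathbb C$ so that $v=\omega(s_0I-A)^{-1}B$ has $\operatorname{Re}v\ne0$. Note that $v_i=0$.

Let $y$ solve $\dot y=Ay+B\varphi$ with $y(0)=x(0)$, and take $\xi=E_iy_i-y$. This noise has the required properties, and $z=(x-y)+E_iy_i$. Since $x-y$ is the response to $u$ from the zero state, $x-y$ on $[0,T]$ is determined by $y_i$ on $[0,T]$.

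Below, $\eta>0$ is small enough to ensure $|\varphi|,|\dot\varphi|\le1$, and $\delta_0=\eta|\operatorname{Re}v|$.

If $\operatorname{Re}s_0=0$, take $\varphi=\pm\eta\operatorname{Re}(\omega e^{s_0t})$ and $y=\pm\eta\operatorname{Re}(ve^{s_0t})$. Both signs give $y_i\equiv0$, hence the same $x-y$. One of them therefore gives $\limsup|x|\ge\delta_0$.

If $\operatorname{Re}s_0>0$, take a smooth function $\varphi^0$ equal to $\operatorname{Re}(\omega e^{s_0t})$ for $t\le0$ and to zero for $t\ge1$. Let $y^0$ be its response, equal to $\operatorname{Re}(ve^{s_0t})$ for $t\le0$. Both functions decay exponentially in both directions. For signs $\sigma_k$, put

$$\varphi(t)=\eta\sum_{k\ge1}\sigma_k\varphi^0(t-k^2),\qquad y(t)=\eta\sum_{k\ge1}\sigma_ky^0(t-k^2).$$

On $[0,k^2]$ the signal $y_i$ depends only on $\sigma_1,\dots,\sigma_{k-1}$. Hence

$$x(k^2)=X_k+\eta\sigma_k\operatorname{Re}v+o(1),$$

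where $X_k$ depends only on these earlier signs. Choose $\sigma_k$ successively so that $|X_k+\eta\sigma_k\operatorname{Re}v|\ge\delta_0$. ∎

## APPENDIX B

**Proof of Theorem 1.**

*Step 1. Reduction to volumes.* Let $V_N(r)$ be the volume, in coefficient space, of the real monic polynomials of degree $N$ with all roots in $r<|w|<1$. We claim that

$$p(h)=\lim_{N\to\infty}V_N(r)/V_N(0)\tag{B.1}$$

for all but countably many $r$. The passage through Blaschke products follows an idea of Krishnapur (2009).

Write $\Phi_k^*(w)=w^k\Phi_k(1/w)$. The Schur–Cohn recursion

$$\Phi_0=1,\qquad \Phi_k=w\Phi_{k-1}+\alpha_k\Phi_{k-1}^*$$

maps $(-1,1)^N$ bijectively onto the real monic polynomials of degree $N$ with all roots in the open unit disc. The Jacobian of its $k$th step is

$$\det(I+\alpha_kJ)=(1+\alpha_k)^{\lfloor k/2\rfloor}(1-\alpha_k)^{\lfloor(k-1)/2\rfloor},$$

where $J$ reverses $k-1$ coordinates (Fam, 1989). So for uniformly distributed $\Phi_N$ the $\alpha_k$ are independent, with densities proportional to these factors. In particular, $\mathbb E\alpha_k^2=O(1/k)$, and $\sqrt k\,\alpha_k$ is asymptotically standard normal.

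The functions $\beta_k=\Phi_k/\Phi_k^*$ are bounded by one in the disc and satisfy

$$\beta_k=\frac{\alpha_k+w\beta_{k-1}}{1+\alpha_kw\beta_{k-1}}.$$

Let $\|\cdot\|$ be the maximum over $|w|\le\rho<1$. Then $\|\beta_k\|\le\rho\|\beta_{k-1}\|+C_\rho|\alpha_k|$, so $\mathbb E\|\beta_k\|=O(k^{-1/2})$. Also

$$\beta_k-\alpha_k-w\beta_{k-1}=-\alpha_kw\beta_{k-1}\beta_k,$$

whose norm has mean $O(1/k)$ because $\alpha_k$ and $\beta_{k-1}$ are independent. Iteration gives

$$\mathbb E\Big\|\beta_N-\sum_{l<N}\alpha_{N-l}w^l\Big\|=O(1/N).$$

Hence $\sqrt N\beta_N\to g$ in law, uniformly on compact subsets of the disc. For all but countably many $r$, almost surely $g$ has no zero on $|w|=r$. Hurwitz's theorem then gives (B.1).

*Step 2. The volumes are determinants.* We use the Pfaffian method of Sinclair (2007). Let $N=2m-1$, and put $\mathbf v(w)=\sum_{j=1}^Nw^{j-1}e_j$ in the exterior algebra of $\mathbb C^N$.

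Suppose the real roots are $x_1<\dots<x_{2l+1}$ and the roots in the upper half-plane are $w_1,\dots,w_M$. The Jacobian from roots to coefficients is $2^M$ times the modulus of the Vandermonde determinant. It equals the coefficient of $e_1\wedge\dots\wedge e_N$ in

$$\mathbf v(x_1)\wedge\dots\wedge\mathbf v(x_{2l+1})\wedge\bigwedge_{k=1}^M2\mathrm i\,\mathbf v(w_k)\wedge\mathbf v(\bar w_k).$$

By the formula of de Bruijn (1955), the real factors integrate to $\vartheta\wedge\Omega_R^l/l!$, where $\vartheta=\int\mathbf v(x)dx$ and $\Omega_R=\iint_{x<y}\mathbf v(x)\wedge\mathbf v(y)\,dx\,dy$. The unordered complex roots give $\Omega_C^M/M!$, where $\Omega_C=2\mathrm i\int\mathbf v(w)\wedge\mathbf v(\bar w)\,d^2w$. The real variables range over $r<|x|<1$, and $w$ ranges over the upper half-annulus.

Summing over $l+M=m-1$ shows that $V_N(r)$ is the top coefficient of $\vartheta\wedge\Omega^{m-1}/(m-1)!$, where $\Omega=\Omega_R+\Omega_C$ has the coefficients

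$$\Omega_{jk}=\iint x^{j-1}y^{k-1}\operatorname{sgn}(y-x)\,dx\,dy+4\int\operatorname{Im}(\bar w^{j-1}w^{k-1})\,d^2w.$$

By symmetry, $\Omega_{jk}=0$ when $j+k$ is even, and $\vartheta_j=0$ when $j$ is even. So $V_N(r)$ is the modulus of an $m\times m$ determinant. Its rows are indexed by odd $j$, and its columns are $\vartheta_j$ and $\Omega_{jk}$ for $k=2,4,\dots,2m-2$.

For these indices, $\vartheta_j=2(1-r^j)/j$ and

$$\Omega_{jk}=\frac4j\Big[\frac{1-r^{j+k}}{j+k}-\frac{r^j(1-r^k)}k\Big]+\frac{8(1-r^{j+k})}{(j+k)(k-j)}
=\frac2k\vartheta_j+\frac4k\cdot\frac{1-r^{j+k}}{k-j}.$$

Column operations now give

$$\frac{V_N(r)}{V_N(0)}=\left|\det\Big[\frac{1-r^{j+k}}{j-k}\Big]\Big/\det\Big[\frac1{j-k}\Big]\right|,\tag{B.2}$$

where $j=1,3,\dots,2m-1$ and $k=0,2,\dots,2m-2$.

*Step 3. The oscillator.* With the same indices, write

$$R(s)=\frac{\prod_k(s-k)}{\prod_j(s-j)}=1+\sum_j\frac{u_j}{s-j},\qquad v_k=-\frac1{R'(k)}.$$

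In terms of $c_l=4^{-l}\binom{2l}l$, direct evaluation gives

$$u_j=j\,c_{(j-1)/2}\,c_{m-(j+1)/2},\qquad v_k=(2m-1-k)\,c_{k/2}\,c_{m-1-k/2}.$$

Since $R(k)=0$ for every $k$,

$$\sum_j\frac{u_j}{(j-k)(j-k')}=\frac{\delta_{kk'}}{v_k}.$$

Thus the matrix $O_{jk}=\sqrt{u_jv_k}/(j-k)$ is orthogonal. Consequently (B.2) equals $\det(I-T_m^TT_m)$, where $(T_m)_{jk}=r^{(j+k)/2}O_{jk}$.

Let $\psi_k$ be the orthonormal Hermite functions. Choose their signs so that $\psi_k(0)>0$ for even $k$ and $\psi_j'(0)>0$ for odd $j$. Then $\psi_k(0)^2=c_{k/2}/\sqrt\pi$ and $\psi_j'(0)^2=2jc_{(j-1)/2}/\sqrt\pi$. Since $c_l\sim(\pi l)^{-1/2}$,

$$\lim_{m\to\infty}O_{jk}=\frac{\sqrt{2j\,c_{(j-1)/2}\,c_{k/2}/\pi}}{j-k}=\frac{\psi_j'(0)\psi_k(0)}{j-k}=2\int_0^\infty\psi_j\psi_k\,dx.\tag{B.3}$$

The last equality follows by integrating $(\psi_j'\psi_k-\psi_j\psi_k')'=-2(j-k)\psi_j\psi_k$.

As $|O_{jk}|\le1$, the matrices $T_m$ converge in Hilbert–Schmidt norm. By (B.3), the limit is the matrix of $P_-^{1/2}P_+^{1/2}$ between the eigenbases of $P_+$ and $P_-$. This proves (5) outside a countable set of $h$. The left side of (5) is monotone and the right side is continuous, so (5) holds for all $h$.

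*Step 4. Comparison with a product.* Put $\tau_\ell=\operatorname{tr}(P_-P_+)^\ell-\operatorname{tr}P_-^{2\ell}$. Expanding the logarithms of the determinants gives

$$p(h)=\prod_{k\ge0}(1-r^{4k+2})\cdot\exp\Big(-\sum_{\ell\ge1}\frac{\tau_\ell}\ell\Big).\tag{B.4}$$

The kernels (4) satisfy $0\le P_-(x,y)\le P_+(x,y)$. Therefore

$$\tau_\ell=e^{\ell h}\int_{(0,\infty)^{2\ell}}e^{-(a-1)|x|^2}\,\Gamma_\ell(x)\,dx,$$

where $\Gamma_\ell\ge0$ does not depend on $h$. Define $\kappa_\ell=\int\Gamma_\ell$; Step 5 shows that this agrees with (8). Then

$$0\le\tau_\ell\le r^{-\ell}\kappa_\ell,\qquad \lim_{h\to0}\tau_\ell=\kappa_\ell.\tag{B.5}$$

This gives the upper bound in (6).

Horn's inequality (Horn, 1950) states that decreasingly ordered singular values satisfy $\sum s_k(XY)^q\le\sum s_k(X)^qs_k(Y)^q$ for $q>0$. Applied to $P_-^{1/2}P_+^{1/2}$ with $q=2\ell$, it gives

$$\operatorname{tr}(P_-P_+)^\ell\le\sum_{k\ge0}r^{(4k+1)\ell}.$$

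This proves the lower bound in (6). It also gives $\tau_\ell\le(r^\ell-r^{2\ell})/(1-r^{4\ell})\le r^\ell$. Multiplying by the upper bound in (B.5), we obtain

$$\tau_\ell\le\sqrt{\kappa_\ell}\quad\text{for all }h>0.\tag{B.6}$$

*Step 5. The constant.* We evaluate the traces by random walks, as in (Kac, 1954; FitzGerald et al., 2022). Put $L=2\ell$. On $L^2(\mathbb R)$ let $P$ have the kernel $e^{h/2}e^{-(a-1)(x^2+y^2)/2}G(x-y)$, and let $Q$ be multiplication by $\operatorname{sgn}x$.

The operator $P$ acts as $P_+$ on even functions and as $P_-$ on odd functions, while $Q$ exchanges these subspaces. So

$$\operatorname{tr}(PQ)^L=2\operatorname{tr}(P_-P_+)^\ell,\qquad \operatorname{tr}P^L-2\operatorname{tr}P_-^L=\frac1{1+r^L}.$$

It follows that

$$2\tau_\ell=\frac1{1+r^L}-\big[\operatorname{tr}P^L-\operatorname{tr}(PQ)^L\big].\tag{B.7}$$

Let $S_0=0,S_1,\dots,S_L=0$ be the standard Gaussian random walk bridge, and let $M_0\le\dots\le M_{L-1}$ be the ordered values of $S_0,\dots,S_{L-1}$. By monotone convergence, as $h\to0$ the bracket in (B.7) tends to

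$$\int_{\mathbb R^L}\Big(1-\prod_j\operatorname{sgn}x_j\Big)\prod_{j\bmod L}G(x_j-x_{j+1})\,dx
=\frac2{\sqrt{2\pi L}}\sum_{k\text{ odd}}\mathbb E(M_k-M_{k-1}).$$

Here we put $x_j=x_0+S_j$. Exactly $k$ coordinates are negative when $-x_0$ lies between $M_{k-1}$ and $M_k$.

Two known identities apply because the bridge has exchangeable increments. The Wendel–Port identity (Bertoin et al., 1997; Chaumont, 1999) states that $M_k$ has the law of

$$\max_{0\le j\le k}S_j+\min_{0\le j\le L-1-k}(S_{k+j}-S_k).$$

Kac's identity (Kac, 1954) states that $\mathbb E\max_{0\le j\le k}S_j=\sum_{j=1}^k\mathbb ES_j^+/j$. Since $S_k$ has variance $k(L-k)/L$, they give

$$\mathbb E(M_k-M_{k-1})=\frac{\mathbb ES_k^+}k+\frac{\mathbb ES_{L-k}^-}{L-k}=\sqrt{\frac L{2\pi k(L-k)}}.$$

Substitution into (B.7) yields the value of $\kappa_\ell$ in (8).

The function $(x(L-x))^{-1/2}$ has integral $\pi$ over $(0,L)$ and is monotone on each half of this interval. Comparing the sum in (8) with the integral gives $\kappa_\ell=O(\ell^{-1/2})$. By (B.6) and dominated convergence, $\sum\tau_\ell/\ell\to\sum\kappa_\ell/\ell$.

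Finally, we use the classical asymptotics $\prod_{k\ge1}(1-e^{-ky})\sim\sqrt{2\pi/y}\,e^{-\pi^2/(6y)}$ as $y\to0$. Dividing the cases $y=2h$ and $y=4h$ gives

$$\prod_{k\ge0}(1-r^{4k+2})\sim\sqrt2\,e^{-\pi^2/(24h)}.$$

Together with (B.4), this proves (7). ∎

## APPENDIX C

In this appendix $m=\lceil\ln^4n\rceil$.

**Lemma.** Under the Assumption, with probability tending to one,

$$\big|E_i^TW^k(W^T)^lE_j-\delta_{ij}\delta_{kl}\big|\le2n^{-1/24}\quad\text{for all }i,j\le n,\ 0\le k,l\le m.\tag{C.1}$$

**Proof.** We count walks in the manner of Geman (1986). Let $k+l\ge1$ and $X=E_i^TW^k(W^T)^lE_j$. Then $X$ is a sum of products of entries over *pairs* of directed walks. The two walks start at the *roots* $i$ and $j$, have lengths $k$ and $l$, and end at the same vertex.

We expand $\mathbb EX$ and $\mathbb E(X-\mathbb EX)^{24}$. These are sums over configurations of $q=1$ and $q=24$ pairs, with $T=q(k+l)$ steps in total. A configuration contributes only if every directed edge in it is used at least twice.

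Call a step *special* if it enters a root or a vertex entered by at least three steps. Call the other steps *ordinary*. If there are $\sigma$ special steps, the number of non-root vertices is at most

$$(T-\sigma)/2+\sigma/3=T/2-\sigma/6.$$

Each ordinary step has a unique partner entering the same vertex, necessarily along the same edge. Suppose an ordinary step has an ordinary predecessor in its walk. Then its partner starts at the same non-root vertex, so it also has a predecessor, and the two predecessors are partners.

Hence all partners are determined by the partners of the last steps of the maximal ordinary runs. There are at most $\sigma+2q$ such runs. To specify a configuration up to relabelling of non-root vertices, it suffices to choose the special steps, the coincidences among their endpoints and the roots, and these partners. This gives at most $(T+2)^{3\sigma+2q}$ possibilities.

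Edges of ordinary steps are used exactly twice, and the other edges have total multiplicity $\sigma$. So each configuration contributes at most $2^q(KT)^\sigma n^{-T/2}$ in modulus. For fixed $\sigma_0$, all configurations with $\sigma\ge\sigma_0$ contribute at most

$$2^q(T+2)^{2q}\sum_{\sigma\ge\sigma_0}\big(K(T+2)^4n^{-1/6}\big)^\sigma\le n^{-\sigma_0/6+o(1)}.$$

Now suppose a pair has no special step. Its endpoint is not a root, so its two last steps are partners. Going backwards, its two walks coincide and are self-avoiding, and no other pair uses their edges. In particular, $i=j$ and $k=l$.

For $q=1$, such pairs contribute $\delta_{ij}\delta_{kl}(1-O(m^2/n))$. Hence $|\mathbb EX-\delta_{ij}\delta_{kl}|\le n^{-1/6+o(1)}$.

For $q=24$, such a pair gives an independent centred factor, and the contribution vanishes. Thus only $\sigma\ge24$ matters, and $\mathbb E(X-\mathbb EX)^{24}\le n^{-4+o(1)}$. By Markov's inequality, $|X-\mathbb EX|>n^{-1/24}$ has probability at most $n^{-3+o(1)}$. A union bound over $i,j,k,l$ finishes the proof. ∎

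**Proof of Theorem 2.** Both $Z_n$ and $p(h)$ are nondecreasing in $h$. At $h=1/(3\ln n)$, formula (7) gives $p(h)\sim C_*n^{-\pi^2/8}$, and $1<\pi^2/8<2$. So it suffices to treat $h=h_n\ge1/(3\ln n)$. In this range $p(h)\ge n^{-2}$ for large $n$.

Fix a matrix $W$ satisfying (C.1). All estimates below are uniform in such $W$. We call a quantity *negligible* if it is smaller than every negative power of $n$.

*Step 1. Reduction to power series.* By (C.1), the Frobenius norm of $W^k$ is at most $\sqrt{2n}$ for $k\le m$ and large $n$. Since $\ln a\ge c/\ln^2n$, it follows that for all $k$

$$\|W^k\|\le(2n)^{(1+k/m)/2}\le\sqrt{2n}\,a^{k/2}.\tag{C.2}$$

Thus $A$ is Hurwitz, and the series

$$F_i(w)=\sum_{k\ge0}w^kE_i^TW^kB$$

is analytic in a neighbourhood of $|w|\le1/a$.

The map $w=1/(s+a)$ takes the closed right half-plane, together with infinity, onto the closed disc $D$ with diameter $[0,1/a]$. Moreover, $N_i(s)/\det(sI-A)=wF_i(w)$ and $F_i(0)=b_i$. By the Proposition, the $i$th sensor is admissible exactly when $F_i$ has no zero in $D$.

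The map $\mathcal M(w)=(w+r)/(1+rw)$ takes $|w|\le r$ onto $D$, because $2r/(1+r^2)=1/a$. On the real interval $(-1,1)$, the function

$$\frac{\sqrt{1-r^2}}{1+rw}\,g(\mathcal M(w))$$

is centred real Gaussian with covariance $(1-ww')^{-1}$. It therefore has the law of $g$. Hence $g$ has no zero in $D$ with probability $p(h)$.

*Step 2. Truncation.* By (C.2), the maximum over $D$ of the tail $\sum_{k\ge m}$ of $F_i$ has mean at most

$$\frac{\sqrt{2n}\,a^{-m/2}}{1-a^{-1/2}}\le\varepsilon^2,\qquad \varepsilon=e^{-c'\ln^2n},$$

for some $c'>0$. The same bound holds for $g$. So each tail is at most $\varepsilon$, except with probability at most $\varepsilon$.

Identify $y\in\mathbb R^m$ with $Y(w)=\sum_{k<m}y_kw^k$, and put

$$U_0=\{Y\text{ has no zero in }D\},\qquad U_1=\{\min_{\partial D}|Y|\le\varepsilon\}.$$

If the truncation lies outside $U_1$ and the tail is at most $\varepsilon$, Rouché's theorem shows that the full series has no zero in $D$ exactly when the truncation lies in $U_0$.

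We claim that $U_1$ has negligible standard Gaussian measure. Except with probability $m^2\varepsilon^{1/4}$, we have $|Y'|\le\varepsilon^{-1/4}$ on the unit disc. In that case $y\in U_1$ implies $|Y(w_\nu)|\le2\varepsilon^{3/4}$ at one of the points

$$w_\nu=\frac{1+e^{\pi\mathrm i\nu/M}}{2a},\qquad 0\le\nu<2M,\quad M=\lceil1/\varepsilon\rceil.$$

At the two real points this has probability $O(\varepsilon^{3/4})$. At the other points, $y_0+y_1w_\nu$ has planar density at most $1/(2\pi|\operatorname{Im}w_\nu|)$. Since $a$ is bounded, their total contribution is $O(\varepsilon^{3/2}M\ln M)$. This proves the claim.

Applying these facts to $g$, we find that both $U_0\setminus U_1$ and $U_0\cup U_1$ have standard Gaussian measure $p(h)$, up to a negligible error.

*Step 3. Independence with small relative error.* Fix $q$ and distinct indices $i_1,\dots,i_q$. The first $m$ coefficients of $F_{i_1},\dots,F_{i_q}$ form a centred Gaussian vector in $\mathbb R^{qm}$. By (C.1), its covariance matrix $\Sigma$ satisfies

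$$\|\Sigma-I\|\le2qm\,n^{-1/24}.$$

On the ball $|y|^2\le8qm$, the ratio of its density to the standard Gaussian density is $\exp(O(m^2n^{-1/24}))=1+o(1)$. The complement of the ball is negligible for both laws.

Up to negligible events, admissibility of all $q$ sensors lies between the events that this vector belongs to $(U_0\setminus U_1)^q$ and to $(U_0\cup U_1)^q$. Since $p(h)\ge n^{-2}$, we conclude that

$$\mathbb P\{i_1,\dots,i_q\text{ are all admissible}\mid W\}=(1+o(1))\,p(h)^q,\tag{C.3}$$

uniformly in the indices.

Summing (C.3) gives, for each fixed $q$,

$$\mathbb E\big[Z_n(Z_n-1)\cdots(Z_n-q+1)\mid W\big]=(1+o(1))(np(h))^q.$$

The cases $q=1,2$ and Chebyshev's inequality give part (a) conditionally on $W$. Convergence of all factorial moments gives part (b) conditionally on $W$. By the Lemma, (C.1) holds with probability tending to one, so both statements hold unconditionally. ∎
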